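# From Averaging to Acceleration Beyond Quadratics: Only Half of the Triangle Survives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flammarion and Bach placed averaged gradient descent, accelerated gradient descent and the heavy-ball method in one family with two step-sizes. On quadratics this family is stable in a triangle of parameters, inside which it converges at rate $1/n^2$. We determine what remains of this picture for smooth convex functions. The algorithm converges on all of them if and only if its parameters lie in one half of the triangle, cut off by a median. Inside this half, the worst-case rate depends on the dimension: it is exactly $n^{-9/5}$ in dimension one and $n^{-4/3}$ in high dimension. The one-dimensional result rests on a discrete adiabatic inequality which holds uniformly over smooth convex functions.

## 1 Introduction

First-order methods are often designed on quadratic functions. The iteration is then linear, eigenspaces decouple, and convergence can be read from the roots of a polynomial. The resulting algorithms use only gradients, so they can be run on any smooth convex function.

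Flammarion and Bach (2015) gave such an analysis for a recursion with two step-sizes $(\alpha,\beta)$ which contains averaging, acceleration and the heavy-ball method. They found a triangle of stable parameters, in whose interior stability automatically gives the rate $O(1/n^2)$. They also suggested extending the analysis to smooth functions.

We ask which parts of this picture belong to the algorithm and which belong to quadratics. Three features are at stake: the triangle, the rate $1/n^2$, and the fact that the worst case occurs in dimension one. None of them survives, and each has an exact replacement.

- In Section 3, we show that the region of convergence for smooth convex functions is exactly half of the quadratic triangle. In the interior of the other half, the algorithm already fails in dimension one.
- In Section 4.1, we show that the dimension-free rate is exactly $n^{-4/3}$ at every point of this region with $\alpha>0$, boundary included.
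- In Section 4.2, we show that in dimension one the rate is exactly $n^{-9/5}$ throughout the interior of the region.

## 2 Second-Order Iterative Algorithms for Smooth Functions

Let $f$ be a convex function on $\mathbb R^d$, or on a Hilbert space, with $L$-Lipschitz gradient and a minimizer $\theta_*$. Gradients are exact.

### 2.1 The recursion

Fix $\alpha,\beta\ge0$, not both zero, and let $a_n=n\alpha+\beta$. Starting from $\theta_1=\theta_0$, the algorithm is
$$
\theta_{n+1}=\frac{2n}{n+1}\theta_n-\frac{n-1}{n+1}\theta_{n-1}-\frac{a_n}{n+1}g_n, \tag{1}
$$
where $g_n=f'(y_n)$ and $y_n=\theta_n+\frac{(n-1)\beta}{a_n}(\theta_n-\theta_{n-1})$.

The choice $\alpha=0$ is averaged gradient descent, $\alpha=\beta$ is Nesterov's method with momentum $1-\frac2{n+1}$, and $\beta=0$ is a heavy-ball method. The stability triangle for quadratics is
$$
\mathcal Q=\{(\alpha,\beta):\ \alpha\ge0,\ \beta\ge0,\ \alpha+2\beta\le4/L\}.
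$$

### 2.2 Two reformulations

**Averaging form.** With $z_n=n\theta_n-(n-1)\theta_{n-1}$, Eq. (1) reads
$$
z_{n+1}=z_n-a_ng_n,\qquad \theta_{n+1}=\frac{n\theta_n+z_{n+1}}{n+1},\qquad y_n=\frac{n\alpha\theta_n+\beta z_n}{a_n}. \tag{2}
$$
Thus $\theta_n$ is the uniform average of $z_1,\dots,z_n$.

**Mechanical form.** For $\alpha>0$, put $b=\beta/\alpha$ and $t_n=n+b$. Define the momentum $p_n=n(z_n-\theta_n)$ and, for $n\ge2$, the velocity $v_n=p_n/(t_nt_{n-1})$. Then
$$
p_{n+1}=p_n-na_ng_n,\qquad t_{n+1}v_{n+1}=t_{n-1}v_n-n\alpha g_n,\qquad y_{n+1}=y_n+v_{n+1}-\beta g_n, \tag{3}
$$
$$
z_n=y_n+\frac{p_n}{t_n},\qquad \theta_n=y_n-\frac{b\,p_n}{nt_n}. \tag{4}
$$
The algorithm starts *at rest*: $p_1=0$. We call a *tail* a solution of the recursion for $n\ge m$, started from an arbitrary state $(y_m,p_m)$.

## 3 Stability with Non-Quadratic Functions

Consider the triangle with vertices $(0,0)$, $(2/L,1/L)$ and $(0,2/L)$, with the origin removed:
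$$
\mathcal T=\{(\alpha,\beta)\neq(0,0):\ 0\le\alpha\le2\beta,\ \ \alpha+2\beta\le4/L\}.
$$
The following result is proved in Appendix B.

**Theorem 1 (Exact region of convergence).**

1. *If $(\alpha,\beta)\in\mathcal T$, then $f(\theta_n)\to f(\theta_*)$ for every $f$ as above and every $\theta_0$.*
2. *Otherwise, there are $f$ and $\theta_0$ with $\liminf f(\theta_n)>f(\theta_*)$. One may take $d=1$ if $\beta>0$, and $d=2$ if $\beta=0$.*

A few comments are in order.

- The line $\alpha=2\beta$ is the median of $\mathcal Q$ through the origin, so $\mathcal T$ has half the area of $\mathcal Q$.
- Averaging and acceleration keep their whole quadratic ranges, $\beta\le2/L$ and $\alpha=\beta\le4/(3L)$. The heavy-ball method fails for every step-size, however small.
- At the new vertex $(2/L,1/L)$, the recursion for $y_n$ has the same limiting coefficients as the optimized gradient method of Kim and Fessler (2016).

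The obstruction is an oscillation that locks onto the integer time grid. Let $\phi_G$ be the Huber function, equal to $y^2/2$ for $|y|\le G$ and to $G|y|-G^2/2$ otherwise.

**Lemma 1 (Locked oscillations).** *Let $L=1$ and $\alpha>2\beta$, and let $P>4/(\alpha-2\beta)$ be an integer. Then $\phi_1$ has a bounded tail whose gradients alternate between $P$ values $+1$ and $P$ values $-1$, with $\liminf|y_n|>1$ and $\liminf|\theta_n|>1$.*

## 4 Worst-Case Convergence Rates

Since function values oscillate, we study their worst-case envelope
$$
\mathcal R_d(N)=\sup\ \frac{f(\theta_n)-f(\theta_*)}{L\|\theta_0-\theta_*\|^2}.
$$
The supremum is over $n\ge N$, convex $L$-smooth functions $f$ on $\mathbb R^d$, minimizers $\theta_*$, and $\theta_0\ne\theta_*$. The positive constants $c$ and $C$ depend only on $(\alpha L,\beta L)$.

### 4.1 Dimension-free rate

**Theorem 2.** *Let $(\alpha,\beta)\in\mathcal T$ with $\alpha>0$. Then $\mathcal R_d(N)\le CN^{-4/3}$ for all $d$ and $N$. Moreover, $\mathcal R_d(N)\ge cN^{-4/3}$ for $N$ large and $d\ge N^{1/3}+2$.*

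The proof is in Appendix C. The lower bound comes from a single function on $\ell^2$, on which the error is of order $n^{-4/3}$ at every large $n$.

### 4.2 Rate in dimension one

**Theorem 3.** *Let $(\alpha,\beta)$ be in the interior of $\mathcal T$. For all large $N$,*
$$
cN^{-9/5}\le\mathcal R_1(N)\le CN^{-9/5}.
$$

The proof is in Appendix D. We note the following.

- The theorem covers $\alpha=\beta=1/L$. Replacing the momentum $1-\frac3{n+1}$ by $1-\frac2{n+1}$ is harmless on quadratics, but it loses the accelerated rate on scalar Huber functions.
- The exponent can be guessed as follows. On $\phi_G$, started from $\theta_0=1$, the iterates bounce with energy about $G^{1/3}n^{-4/3}$. Each step also dissipates about $G^2$. The largest slope for which the bouncing lasts until time $N$ is $G\approx N^{-7/5}$, which leaves an energy $N^{-9/5}$.
- The harder half is that no other function of one variable is worse. We show that, once oscillations are fast, the phase-space area enclosed by an orbit shrinks at least like $1/n^2$, whatever the shape of $f$.

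The table summarizes the worst-case rates. The quadratic column is the setting of Flammarion and Bach (2015).

| Parameters | Quadratics | Smooth convex, $d=1$ | Smooth convex, large $d$ |
|---|---|---|---|
| $\alpha=0$, $0<\beta\le2/L$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |
| Interior of $\mathcal T$ | $n^{-2}$ | $n^{-9/5}$ | $n^{-4/3}$ |
| Interior of $\mathcal Q\setminus\mathcal T$ | $n^{-2}$ | may not converge | may not converge |

### 4.3 Related work

**Low friction.** The continuous-time limit of Eq. (1) is $\ddot x+\frac rt\dot x+f'(x)=0$ with $r=2$, below the value $r=3$ of Su, Boyd and Candès (2016). Attouch, Chbani and Riahi (2019) proved the rate $t^{-2r/3}$ for this flow, and all smaller exponents for Nesterov's scheme. Apidopoulos, Aujol and Dossal (2020) reached the endpoint, which covers the upper rate of Theorem 2 on the diagonal $\alpha=\beta$ for step-sizes up to $1/L$. Our Lyapunov function is a discrete version of those used in these works.

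Apidopoulos, Aujol and Dossal (2018) showed that $t^{-2r/3}$ is attained by the flow on the non-smooth function $|x|$. By rescaling, the flow has the same worst-case exponent on Huber functions. The exponent $4/3$ is therefore expected. The exponent $9/5$ is a discrete-time effect which the flow does not see, and we have not found it in the literature.

**Gradient correction.** The parameter $\beta$ acts as a Hessian-driven damping. For $r\ge3$ and small steps, Shi, Du, Jordan and Su (2022) obtained acceleration under a condition which corresponds to $\beta>\alpha/2$. Theorem 1 shows that this threshold is necessary for Eq. (1). It also treats the threshold itself and all step-sizes.

**Counterexamples.** For constant momentum and strongly convex functions, heavy-ball cycles were constructed by Lessard, Recht and Packard (2016) and by Goujaud, Taylor and Dieuleveut (2023). Pasechnyuk-Vilensky and Takáč (2026) study other two-step discretizations in that setting. Ma and Zhang (2026) rule out the rate $1/n^2$ for the heavy-ball method with predetermined schedules.

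We build functions from trajectories as in the interpolation approach of Taylor, Hendrickx and Glineur (2017). The device of adding one coordinate to enforce the initialization (Lemma 4) also appears in Pokutta and Stellato (2026).

**Adiabatic invariants.** The action used in Appendix D is the classical adiabatic invariant (Arnold, 1989). The classical theory concerns a fixed regular potential. We need a one-sided discrete estimate which is uniform over convex potentials.

## 5 Conclusion

For smooth convex functions, the family joining averaging to acceleration converges on exactly half of its quadratic stability triangle. Inside this half it improves on averaging, but it does not reach $1/n^2$, even in dimension one.

We have not determined the exponent in a fixed dimension $d\ge2$. In dimension one, the edge $\beta=0$ and the exact rate on the two slanted edges of $\mathcal T$ remain open. Our constants depend on the step-sizes, so horizon-dependent tunings and noisy gradients would need further work.

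## Appendix A. Two Lyapunov inequalities

### A.1 Conventions

By translation and scaling, we take $L=1$, $\theta_*=0$, $f(0)=0$ and, in upper bounds, $\|\theta_0\|\le1$. We write $f_n=f(y_n)$. The constants $c,C,n_0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $(\alpha,\beta)$. Since $\|g_n\|\le\|y_n\|$, all quantities with index at most $n_0+1$ are $O(1)$.

We use the standard inequalities (Nesterov, 2004, Theorem 2.1.5)
$$
\tfrac12\|f'(x)-f'(y)\|^2\le f(x)-f(y)-\langle f'(y),x-y\rangle\le\tfrac12\|x-y\|^2. \tag{5}
$$

Our examples are Moreau envelopes $f(y)=\min_x\{F(x)+\frac12\|y-x\|^2\}$, where $F\ge0$ is convex and lower semicontinuous with $F(0)=0$. Such an $f$ is convex and 1-smooth, and
$$
g\in\partial F(x)\quad\Longrightarrow\quad f'(x+g)=g,\qquad f(x+g)=F(x)+\tfrac12\|g\|^2. \tag{6}
$$
We call $f$ *conic* if $F$ is a supremum of linear forms. In that case $\langle g_n,y_n\rangle=f_n+\frac12\|g_n\|^2$. The Huber function is conic, with $F=G|\cdot|$.

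### A.2 A quadratic form

Assume $\alpha>0$. Let
$$
q(z,\theta)=\tfrac12\|z+\theta/3\|^2+\tfrac29\|\theta\|^2,\qquad q_n=q(z_n,\theta_n),\qquad q_n^+=q(z_{n+1},\theta_n).
$$
By Eq. (4), $z_n+\theta_n/3=\frac43y_n+\mu_nv_n$, where $\mu_n=t_{n-1}(1-\frac b{3n})$. Hence
$$
q_n^+=q_n-a_n\big\langle g_n,\tfrac43y_n+\mu_nv_n\big\rangle+\tfrac12a_n^2\|g_n\|^2. \tag{7}
$$
A direct computation gives $\langle\nabla_\theta q,z-\theta\rangle=\frac23q-\frac{20}{27}\|\theta\|^2$. Since $\theta_{n+1}-\theta_n=(z_{n+1}-\theta_n)/(n+1)$ and $q$ is positive definite,
$$
q_{n+1}=\Big(1+\frac2{3n}+O(n^{-2})\Big)q_n^+-\frac{20\|\theta_n\|^2}{27(n+1)}. \tag{8}
$$

### A.3 Upper inequality

Let $\kappa=1-|1-\beta|$, so that $\mathcal T$ is described by $\alpha\le2\kappa$. Put $U_n=f_n-\frac\kappa2\|g_n\|^2$, which is nonnegative by Eq. (5).

Since $v_n=y_n-y_{n-1}+\beta g_{n-1}$, Eq. (5) gives
$$
\langle g_n,v_n\rangle\ge f_n-f_{n-1}+\tfrac12\|g_n\|^2+\tfrac12\|g_{n-1}\|^2-(1-\beta)\langle g_n,g_{n-1}\rangle.
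$$
We bound the last product by Young's inequality, and also apply Eq. (5) with $x=0$. This yields
$$
\langle g_n,v_n\rangle\ge U_n-U_{n-1}+\kappa\|g_n\|^2,\qquad \langle g_n,y_n\rangle\ge U_n+\tfrac{1+\kappa}2\|g_n\|^2. \tag{9}
$$
The right inequality in Eq. (5) gives
$$
f(\theta_n)\le U_n+\tfrac12\|\theta_n-y_n+g_n\|^2. \tag{10}
$$

**Lemma 2.** *Let $0<\alpha\le2\kappa$ and $V_n=q_n+a_n\mu_nU_{n-1}$. For $n\ge n_0$,*
$$
V_{n+1}\le\Big(1+\frac2{3n}+\frac C{n^2}\Big)V_n.
$$

*Proof.* For large $n$ we have $\mu_n>0$. By Eqs. (7) and (9),
$$
q_n^++a_n(\mu_n+\tfrac43)U_n\le V_n-a_n\Big[\kappa\mu_n+\tfrac23(1+\kappa)-\tfrac12a_n\Big]\|g_n\|^2.
$$
We have $\kappa\ge\alpha/2$ and $\mu_n=t_n-1-b/3+O(1/n)$. The bracket is therefore at least $(4-\alpha-\beta)/6-O(1/n)$. This is positive for large $n$, since $\alpha+\beta\le3$ on $\mathcal T$. We conclude with Eq. (8) and
$$
\frac{a_{n+1}\mu_{n+1}}{a_n(\mu_n+4/3)}=1+\frac2{3n}+O(n^{-2}).\qquad\blacksquare
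$$

### A.4 Lower inequality

Let $\mu_n'=t_{n+1}(1-\frac b{3n})$ and $W_n=q_n+a_n(\mu_n'-\frac43)f_n$. For $n\ge n_0$,
$$
W_n\asymp\|\theta_n\|^2+n^2\big(\|v_n\|^2+f_n\big). \tag{11}
$$

**Lemma 3.** *If $f$ is conic, then for $n\ge n_0$,*
$$
W_{n+1}\ge\Big(1+\frac2{3n}-\frac C{n^2}\Big)W_n-Cn^2\|g_n\|^2-\frac{\|\theta_n\|^2}n.
$$

*Proof.* By Eq. (3), $\mu_nv_n=\mu_n'(y_{n+1}-y_n)+O(n)g_n$. Convexity gives $\langle g_n,y_{n+1}-y_n\rangle\le f_{n+1}-f_n$. With the conic identity, Eq. (7) yields
$$
q_n^++a_n\mu_n'f_{n+1}\ge W_n-Cn^2\|g_n\|^2.
$$
We conclude with Eq. (8) and $\frac{a_{n+1}(\mu_{n+1}'-4/3)}{a_n\mu_n'}=1+\frac2{3n}+O(n^{-2})$. ∎

Neither proof uses the initialization, so both lemmas apply to tails.

## Appendix B. Proofs of Section 3

Write $\eta_n=n\theta_n$ and $\Delta^2\eta_n=\eta_{n+1}-2\eta_n+\eta_{n-1}$. Then
$$
\Delta^2\eta_n=-a_ng_n,\qquad a_ny_n=\alpha\eta_n+\beta(\eta_n-\eta_{n-1}).
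$$
For $f(y)=hy^2/2$, the characteristic polynomial is
$$
\chi_h(X)=X^2-(2-(\alpha+\beta)h)X+1-\beta h.
$$
If $\alpha>0$ and $h>0$ is small, its roots are $r(h)=\sqrt{1-\beta h}\,e^{i\omega(h)}$ and $\overline{r(h)}$, with $\omega(h)\sim\sqrt{\alpha h}$ as $h\to0$.

### B.1 Convergence on $\mathcal T$

The case $\alpha>0$ is proved in Appendix C.1. Let $\alpha=0$ and $0<\beta\le2$, so that $y_n=z_n$. Eq. (5) gives
$$
\|z_{k+1}\|^2\le\|z_k\|^2-2\beta\big(f_k-\tfrac12\|g_k\|^2\big).
$$
Let $\bar g=(z_1-z_{n+1})/(\beta n)$ be the average gradient. Then $\theta_n$ is the average of the points $z_k-g_k+\bar g$. At each of them, $f\le f_k-\frac12\|g_k\|^2+\frac12\|\bar g\|^2$. Hence
$$
f(\theta_n)\le\frac1{2\beta n}+\frac2{\beta^2n^2}.
$$

### B.2 Proof of Lemma 1

Call a sequence *antiperiodic* if it changes sign under $n\mapsto n+P$. Define antiperiodic sequences by
$$
\sigma_n=1,\qquad \pi_n=\tfrac\alpha2\big(n(P+1-n)-P/2\big)\qquad(1\le n\le P).
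$$
The formula for $\pi_n$ also holds at $n=0$ and $n=P+1$, so $\Delta^2\pi=-\alpha\sigma$.

The operator $\Delta^2$ is injective, hence bijective, on antiperiodic sequences. Let $\psi$ be the antiperiodic solution of $\Delta^2\psi_n=-\beta\sigma_n-\pi_{n+1}+\pi_{n-1}$. Then $\eta_n=n\pi_n+\psi_n$ satisfies $\Delta^2\eta_n=-a_n\sigma_n$.

The corresponding iterates are $\theta_n=\pi_n+o(1)$ and $y_n=\pi_n+b(\pi_n-\pi_{n-1})+o(1)$. For $1\le n\le P$, we have $\pi_n\ge\alpha P/4>1$ and
$$
\pi_n+b(\pi_n-\pi_{n-1})=\pi_n+\tfrac\beta2(P+2-2n)\ge\tfrac P4(\alpha-2\beta)>1.
$$
Thus $\phi_1'(y_n)=\sigma_n$ for all large $n$. ∎

### B.3 Reaching a tail with one more coordinate

**Lemma 4.** *Let $\alpha>0$. Let $f$ be the envelope of a finite function $F$ on a Hilbert space $\mathcal X$, and consider a tail $(y_n,p_n)_{n\ge m}$ with $(y_n)$ bounded. There are $\varepsilon>0$, a convex 1-smooth function $\tilde f\ge0$ on $\mathcal X\times\mathbb R$ with $\tilde f(0)=0$, and a run from rest such that $\tilde f(\tilde\theta_n)\ge\varepsilon^2f(\theta_n)$ for $n\ge m$.*

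*Proof.* We may assume $m\ge2$. Set $p_1=0$, $g_1=-p_m/a_1$ and $g_2=\dots=g_{m-1}=0$. Choose $y_1$ so that Eq. (3) leads to $(y_m,p_m)$. These first vectors $g_i$ need not be gradients of $f$. The points $x_n=y_n-g_n$ are bounded.

Let $u_n$ be the query points of the algorithm on $hu^2/2$, started from $1$. For small $h$ we have $u_n\to0$. Each $u_n$ is a polynomial in $h$ of degree exactly $n-1$. We may therefore choose a small $h\in(0,1)$ such that the $u_n$ are distinct and nonzero. Put
$$
F_0(x,u)=\varepsilon^2F(x/\varepsilon)+\frac{hu^2}{2(1-h)},\qquad \tilde x_n=(\varepsilon x_n,(1-h)u_n),\qquad \tilde g_n=(\varepsilon g_n,hu_n).
$$
For $i<m$, let $\ell_i(x)=F_0(\tilde x_i)+\langle\tilde g_i,x-\tilde x_i\rangle$. Then
$$
F_0(\tilde x_n)-\ell_i(\tilde x_n)=\tfrac{h(1-h)}2(u_n-u_i)^2+\varepsilon^2\big[F(x_n)-F(x_i)-\langle g_i,x_n-x_i\rangle\big].
$$
For $n\ne i$, the first term is bounded away from zero and the bracket is bounded below. For small $\varepsilon$, all these differences are thus nonnegative. The same holds with $\tilde x_n$ replaced by $0$.

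Consequently $\tilde F=\max\{F_0,\ell_1,\dots,\ell_{m-1}\}$ vanishes at $0$, and $\tilde g_n\in\partial\tilde F(\tilde x_n)$ for all $n\ge1$. By Eq. (6), the points $(\varepsilon y_n,u_n)$ are the query points of a run from rest on its envelope $\tilde f$. Finally, $\tilde F\ge F_0$ gives $\tilde f(y,u)\ge\varepsilon^2f(y/\varepsilon)$. ∎

### B.4 Non-convergence outside $\mathcal T$

If $\alpha+2\beta>4$, then $\chi_1(-1)<0\le\chi_1(1)$. One root is below $-1$ and the other lies in $(-1,1]$, so the algorithm diverges on $y^2/2$. If $\beta=0$, Lemmas 1 and 4 give an example in dimension two.

The remaining case is $\alpha>2\beta>0$ with $\alpha+2\beta\le4$, which forces $\beta<1$. We reach the locked oscillation in dimension one by shooting backwards.

**Large states lead to locked tails.** Choose $h$ small, with $\omega'(h)\ne0$ and with $1/h>1+\sup|y_n|$ for the tail of Lemma 1. Let $f'(y)=\phi_1'(y)$ for $|y|\le1/h$ and $f'(y)=hy$ otherwise. Then $|f'(y)-hy|\le1$.

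Adding $sn+s'$ to $\eta_n$ shifts $(y_n,p_n)$ by $(s+s'/t_n,-s')$. So there is $s_0\in(0,1)$ such that every $(s,s')\in[-s_0,s_0]\times\mathbb R$ gives, from some time on, a tail of $f$ with $\liminf f(\theta_n)>0$. At a late enough time, the states with $|s'|\le S$ fill an area $4s_0S$.

Each step $(y_n,p_n)\mapsto(y_{n+1},p_{n+1})$ is a piecewise affine homeomorphism of the plane, with Jacobian $1-\beta f''(y_n)\in(0,1]$. These tails therefore extend backwards, and areas do not decrease when they do. Since $S$ is arbitrary, their states at any fixed time $m$ form an unbounded set.

Fix a large $m$, and choose such a tail with $\Gamma:=|\eta_m|+|\eta_{m-1}|\ge m^2$. With $r=r(h)$, the numbers $\zeta_n=\eta_n-\bar r\eta_{n-1}$ satisfy $\zeta_{n+1}=r\zeta_n+O(n)$. Since $|r|<1$, we get $|y_n|\le A:=C\Gamma/m$ for all $n\ge m$. Here $C$ is independent of $m$, and $A\ge1/h$ for large $m$.

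**Shooting.** Fix $B>\pi/|\omega'(h)|$. For $0\le\delta\le B/m$, let
$$
f_\delta'(y)=f'(y)+\delta\,\mathrm{sign}(y)(|y|-A)_+.
$$
For large $m$, the function $f_\delta$ is convex and 1-smooth, and it has the same tail from time $m$ on. Extend this tail backwards to time $1$ using $f_\delta$, and set $\eta_0=\eta_1-z_1=-p_1$. The result depends continuously on $\delta$.

We have $|f_\delta'(y)-(h+\delta)y|\le1+\delta A=O(\Gamma/m^2)$. Defining $\zeta_n$ now with $r=r(h+\delta)$, we get $\zeta_{n+1}=r\zeta_n+O(\Gamma/m)$ for $n<m$. Hence
$$
r^{m-1}\zeta_1=\eta_m-\overline{r(h)}\,\eta_{m-1}+O(\Gamma/m).
$$
The main term does not depend on $\delta$ and has modulus at least $c\Gamma$. It follows that
$$
\arg\zeta_1=\mathrm{const}-(m-1)\,\omega(h+\delta)+O(1/m).
$$
For large $m$, this varies by more than $\pi$ as $\delta$ ranges over $[0,B/m]$. So $\zeta_1$ is real for some $\delta$, which means $p_1=0$. This is a run from rest, and Theorem 1 follows. ∎

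## Appendix C. Proof of Theorem 2

### C.1 Upper bound

Lemma 2 gives $V_n\le Cn^{2/3}$. Hence $U_n\le Cn^{-4/3}$ and $\|z_n\|+\|\theta_n\|\le Cn^{1/3}$. By Eq. (2), both $\|g_n\|$ and $\|y_n-\theta_n\|$ are $O(n^{-2/3})$. Eq. (10) then gives $f(\theta_n)\le Cn^{-4/3}$. The same bound holds for $f_n$.

### C.2 Lower bound

We build a tail which passes its energy from each coordinate to the next. Let $B_j=\{n:j^3\le n<(j+1)^3\}$ and $P_j=|B_j|$. Limits are taken as $j\to\infty$, uniformly in $n$.

**One coordinate.** Let $\gamma_n^j$ equal $-\lambda_j^-$, $2$ and $-\lambda_j^+$ on $B_{j-1}$, $B_j$ and $B_{j+1}$ respectively, and zero elsewhere. The numbers $\lambda_j^\pm$ are determined by
$$
\textstyle\sum_na_n\gamma_n^j=\sum_nna_n\gamma_n^j=0.
$$
The three blocks have asymptotically equal lengths and weights $a_n$, so $\lambda_j^\pm\to1$.

Use the $\gamma_n^j$ as gradients in Eqs. (2) and (3), starting from zero, and let $y_n^j$ be the resulting query points. The two conditions return $z$ and $p$ to zero. Thus $y_n^j=0$ unless $(j-1)^3<n<(j+2)^3$.

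By Eq. (3), $y_{n+1}^j-y_n^j=-\alpha\sum_{k\le n}\gamma_k^j+o(P_j)$. With $s=(n-j^3)/P_j$, this gives
$$
y_n^j=\alpha P_j^2\big(S(s)+o(1)\big),\qquad y_{n+1}^j-y_n^j=\alpha P_j\big(S'(s)+o(1)\big). \tag{12}
$$
Here $S$ is the $C^1$ spline equal to $\frac12(1+s)^2$, $\frac12+s-s^2$ and $\frac12(2-s)^2$ on $[-1,0]$, $[0,1]$ and $[1,2]$, and zero elsewhere.

**Assembling the coordinates.** Let $(\mathbf e_j)$ be the standard basis of $\ell^2$. Using only large indices $j$, put
$$
y_n=\sum_j\rho_jy_n^j\mathbf e_j,\qquad g_n=\sum_j\rho_j\gamma_n^j\mathbf e_j,\qquad x_n=y_n-g_n.
$$
On the block $B_j$, the vector $g_n$ has a constant value $\bar g_j$. Choose the amplitudes $\rho_j>0$ recursively so that
$$
\langle\bar g_j-\bar g_{j+1},y_n\rangle=-j\rho_j^2\qquad\text{at }n=(j+1)^3. \tag{13}
$$
At this time only coordinates $j$ and $j+1$ of $y_n$ are nonzero. The condition reads
$$
(2+\lambda_{j+1}^-)\,y_n^{j+1}\rho_{j+1}^2=\big((2+\lambda_j^+)\,y_n^j+j\big)\rho_j^2.
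$$
By Eq. (12), it has a positive solution, and $\rho_{j+1}/\rho_j\to1$.

**The function.** We claim that, for large $j$ and $n\in B_j$, the product $\langle\bar g_i,x_n\rangle$ is largest at $i=j$, where it is positive. After division by $\alpha\rho_j^2P_j^2$, and up to $o(1)$:

- it equals $\frac12+3s(1-s)$ for $i=j$;
- it is smaller than this by $(1-s)(1+5s)$ for $i=j+1$, and by $s(6-5s)$ for $i=j-1$;
- it is nonpositive for $|i-j|=2$, and exactly zero for $|i-j|>2$.

It only remains to compare $\bar g_j$ and $\bar g_{j+1}$ for $|n-(j+1)^3|\le\varepsilon P_j$, where $\varepsilon$ is a small constant. In this range, Eq. (12) shows that $\langle\bar g_j-\bar g_{j+1},y_n\rangle$ decreases by at least $5\alpha P_j\rho_j^2$ per step. By Eq. (13), it is at least $j\rho_j^2$ before time $(j+1)^3$, and at most $-j\rho_j^2$ from then on. Replacing $y_n$ by $x_n$ changes it by only $O(\rho_j^2)$. This proves the claim.

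Fix $j_1$ large, and let $f$ be the envelope of $F(x)=\max\{0,\sup_{j\ge j_1}\langle\bar g_j,x\rangle\}$. By the claim and Eq. (6), our sequence is a tail of this conic function.

**The rate.** For $n\in B_j$, we have $P_j\asymp n^{2/3}$ and
$$
f_n\asymp\rho_j^2P_j^2,\qquad \|g_n\|=O(\rho_j),\qquad \|v_n\|=O(\rho_jP_j),\qquad \|\theta_n\|+\|y_n\|=O(\rho_jP_j^2).
$$
So $W_n\asymp n^2f_n$ by Eq. (11), and Lemma 3 becomes
$$
W_{n+1}\ge\Big(1+\frac2{3n}-Cn^{-4/3}\Big)W_n.
$$
Therefore $f_n\ge cn^{-4/3}$. For large $n$ we also have $f(\theta_n)\ge f_n-C\|g_n\|\|v_n\|\ge f_n/2$.

Appendix C.1, applied to the tail, gives $f_n=O(n^{-4/3})$, that is, $\rho_jP_j^2=O(1)$. Thus the tail is bounded and $F$ is finite. Lemma 4 provides a run from rest with error at least $cn^{-4/3}$ for all large $n$.

For large $N$, the first $N$ iterates and gradients of this run lie in a subspace of dimension at most $N^{1/3}+2$. Restricting the function to this subspace completes the proof. ∎

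## Appendix D. Proof of Theorem 3

### D.1 Outline and energy inequality

Here $d=1$ and $0<\alpha<2\kappa$. We define a decreasing energy $E_n$, and denote by $w(E_n)$ the width of the corresponding sublevel set. An adiabatic argument gives $E_n^2\,w(E_n)=O(n^{-4})$. Dissipation essentially gives $E_n=O(w(E_n)^2/n)$. Eliminating the width yields $n^{-9/5}$.

Let $\Omega_n=2\alpha nt_n^2t_{n-1}$, and put
$$
K_n=\frac{p_{n+1}^2}{\Omega_n}=\big(1+O(1/n)\big)\frac{v_{n+1}^2}{2\alpha},\qquad E_n=U_n+K_n.
$$
By Eq. (3), $(p_{n+1}^2-p_n^2)/\Omega_n=-g_nv_n+\frac{\alpha n}{2t_{n-1}}g_n^2$. Combining this with Eq. (9), we get for $n>n_0$
$$
E_{n-1}-E_n\ge\Big(\frac4n-\frac C{n^2}\Big)K_{n-1}+cg_n^2. \tag{14}
$$
In particular, by Eqs. (4) and (10),
$$
f_n+g_n^2+v_n^2+f(\theta_n)\le CE_{n-1}. \tag{15}
$$

### D.2 The iterates are bounded

**Lemma 5.** *For all $n$, $|y_n|+|\theta_n|\le C$.*

*Proof.* Multiply Eq. (14) at index $k$ by $(k-1)^2$, and sum. For $n_0$ large enough,
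$$
(n^2-2n)E_n\le C+\sum_{k=n_0+1}^n\big(2kU_k-kK_{k-1}-ck^2g_k^2\big)\le C+\frac2\alpha\sum_{k=n_0+1}^na_kg_k\theta_k.
$$
The second step uses $0\le U_k\le g_ky_k$, $|y_k-\theta_k|\le C\sqrt{K_{k-1}}$ and Young's inequality.

Let $D_n=1+\sum_{k=2}^n|\theta_k-\theta_{k-1}|$ and $Z_n=\max_{k\le n+1}|z_k|$. Since $a_kg_k=z_k-z_{k+1}$, summation by parts bounds the last sum by $3Z_nD_n$. Also $|z_{n+1}-\theta_n|=|p_{n+1}|/n\le Cn\sqrt{E_n}$. Hence $Z_n\le D_n+C\sqrt{1+Z_nD_n}$, and so $Z_n\le CD_n$.

Split the indices $k>n_0$ into maximal intervals on which $p_k<0$ or $p_k\ge0$. We claim that $D$ grows by at most a constant factor on each interval.

Consider an interval starting at $m$ with $p_k<0$; the other case is symmetric. On it, $\theta_k$ decreases and $y_k\le\theta_k$. While $\theta_k\ge0$, we have $D_k\le2D_{m-1}$, and hence $Z_k\le CD_{m-1}$. Once $\theta_k<0$, we have $g_k\le0$, so $z_k$ is nondecreasing for the rest of the interval. The average $\theta_k$ therefore stays above $-CD_{m-1}$, which proves the claim.

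Thus $D_n$, $Z_n$ and $y_n$ are bounded on the first two intervals. If one of these is infinite, $y_n$ is bounded for all $n$. Otherwise, let $k$ be the last index of either. Then $g_k\ne0$ and $|p_{k+1}|\le ka_k|g_k|$, so $E_k\le Cg_ky_k$. For $i>k$, convexity and Eq. (15) give
$$
g_k(y_i-y_k)\le f_i\le Cg_ky_k.
$$
The gradients $g_k$ at the two endpoints have opposite signs, so $y_i$ is bounded on both sides. The bound on $\theta_n$ follows from Eqs. (4) and (15). ∎

### D.3 The adiabatic inequality

Let $I=[-C,C]$ be the interval given by Lemma 5. For $e\ge0$, define the width and the action
$$
w(e)=\big|\{y\in I:f(y)\le e\}\big|,\qquad J(e)=\int_I\sqrt{(e-f(y))_+}\,dy.
$$
On the sublevel interval, $e-f$ lies above the tent function of height $e$ with peak at $0$. Moreover, $0\le f(\lambda y)\le\lambda f(y)$ for $\lambda\in[0,1]$. These two facts give, for $e>0$,
$$
\tfrac23w(e)\sqrt e\le J(e)\le w(e)\sqrt e,\qquad \lambda^{3/2}J(e)\le J(\lambda e)\le\lambda^{1/2}J(e), \tag{16}
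$$
$$
|y|\le w(e)\max\{1,f(y)/e\}\qquad(y\in I). \tag{17}
$$

**Lemma 6.** *There is $\xi_0>0$ with the following property. Let $n\ge n_0$ and $e=E_n>0$. Let $M=\xi n$ be an integer with $0<\xi\le\xi_0$ and $1+w(e)/\sqrt e\le\xi^2n$. Then*
$$
J(E_{n+M})\le\big(1-2\xi+C\xi^{5/4}\big)J(e).
$$

*Proof.* Write $e'=E_{n+M}$ and $w=w(e)$. If $e'\le(1-4\xi)e$, the result follows from Eq. (16). Assume the contrary, and put
$$
\nu(y)=\sqrt{2\alpha(e-f(y))_+},\qquad \tau=\int_{I\cap\{f\le e'\}}\frac{dy}{\nu(y)}.
$$
The tent bound and $w(e')\ge w/2$ give $\tau\asymp w/\sqrt e$.

*Speed.* We consider the steps $y_k\to y_{k+1}$ with $n<k<n+M$. By Eq. (14), $g_k$ and $g_{k+1}$ are $O(\sqrt{\xi e})$. By Eq. (3), so are $v_{k+1}-v_k$ and $y_{k+1}-y_k-v_{k+1}$.

We have $v_{k+1}^2=2\alpha(e-f_k)+O(\xi e)$. Along the segment from $y_k$ to $y_{k+1}$, the function $f$ varies by $O(\sqrt{\xi e}\,|v_{k+1}|+\xi e)$. On this whole segment, therefore,
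$$
\nu(y)=|v_{k+1}|+O(\sqrt{\xi e}). \tag{18}
$$
Call the step *fast* if $|v_{k+1}|\ge\xi^{1/4}\sqrt e$, and *slow* otherwise.

*Restoring force.* Suppose $f_k\ge e/2$. Then Eq. (17) gives $|g_k|\ge f_k/|y_k|\ge e/(2w)$. The friction term in Eq. (3) is $O(\sqrt e/n)=O(\xi^2e/w)$. Hence
$$
(v_k-v_{k+1})\,\mathrm{sign}(y_k)\ge ce/w. \tag{19}
$$
Comparing the two bounds on $|g_k|$ also gives $1\le C\sqrt\xi\,\tau$.

*Slow steps.* By Eq. (18), $f\ge e/2$ along a slow step. Consecutive slow steps thus stay on one side of $0$. By Eq. (19), there are at most $1+C\xi^{1/4}w/\sqrt e\le C\xi^{1/4}\tau$ of them in a row.

*Fast steps.* A fast step lies in $\{f\le e'\}$, and on its segment
$$
\int\frac{dy}\nu=1+O(\xi^{1/4}),\qquad \int\nu\,dy=\big(1+O(\xi^{1/4})\big)v_{k+1}^2.
$$
Consecutive fast steps have the same direction. A maximal sequence of them, which we call a *sweep*, therefore has at most $(1+C\xi^{1/4})\tau$ steps.

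Call a sweep *complete* if it has a slow step on each side. Since $1+\tau\le C\xi M$, the window contains at least $(1-C\xi^{1/4})M/\tau$ complete sweeps.

*A complete sweep crosses the well.* At both of its endpoints, $\nu\le2\xi^{1/4}\sqrt e$. If they were on the same side of $0$, we would have $f\ge e/2$ between them. By Eq. (19), the velocity would be monotone from the preceding slow step to the following one, and no step in between could be fast. So the endpoints are on opposite sides.

Outside the sweep, $\int_I\nu$ therefore collects at most $2\xi^{1/4}w\sqrt e$. By Eq. (16),
$$
\sum_{\text{sweep}}K_k\ge(1-C\xi^{1/4})\frac{J(e)}{\sqrt{2\alpha}}.
$$

*Conclusion.* Summing Eq. (14) over the window gives
$$
e-e'\ge(1-C\xi^{1/4})\,\frac4n\,\frac M\tau\,\frac{J(e)}{\sqrt{2\alpha}}.
$$
Concavity of the square root gives $J(e)-J(e')\ge\frac12(e-e')\sqrt{2\alpha}\,\tau$. The two inequalities together prove the lemma. ∎

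**Lemma 7.** *For all large $N$, $E_N^2\,w(E_N)\le CN^{-4}$.*

*Proof.* We choose, in this order, a small constant $\varepsilon$, an integer $n_1\ge\max\{n_0,2/\varepsilon^2\}$, and a constant $\Lambda$ with
$$
\Lambda\ge n_1^2E_{n_1},\qquad 6|I|/\sqrt\Lambda\le\varepsilon^2/2.
$$
All three can be taken independent of $f$.

Let $N\ge n_1$. If $N^2E_N\le\Lambda$, we are done, since $w\le|I|$. Otherwise, let $m>n_1$ be the smallest index such that $n^2E_n>\Lambda$ for all $n\in[m,N]$. Then $E_m\le E_{m-1}\le4\Lambda/m^2$. Writing $\mathcal I_n=n^2J(E_n)$, we get $\mathcal I_m\le2|I|m\sqrt\Lambda$.

Starting from $m$, use consecutive windows, giving length $M=\lceil\varepsilon\sqrt{mn}\rceil$ to the window that starts at $n$. Then $\xi=M/n\le2\varepsilon\sqrt{m/n}$. If $n\le N$ and $\mathcal I_n\le2\mathcal I_m$, Eq. (16) gives
$$
1+\frac{w(E_n)}{\sqrt{E_n}}\le1+\frac{3\mathcal I_n}{2\Lambda}\le\varepsilon^2m\le\xi^2n.
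$$
So Lemma 6 applies, and $\mathcal I_{n+M}\le(1+C\xi^{5/4})\mathcal I_n$. Over all windows,
$$
\sum\xi^{5/4}\le C\sum_{k\ge m}\frac1k\Big(\frac{\varepsilon^2m}k\Big)^{1/8}\le C\varepsilon^{1/4},
$$
with $C$ independent of $\varepsilon$. For small $\varepsilon$, induction gives $\mathcal I_n\le2\mathcal I_m$ at every window start up to $N$.

The last such start is at least $N/2$, so $J(E_N)\le8(m/N)^2J(E_m)$. By Eq. (16), also $E_N^{3/2}\le8(m/N)^2E_m^{3/2}$. Multiplying these and using Eq. (16) once more,
$$
E_N^2\,w(E_N)\le C(m/N)^4E_m^2\,|I|\le CN^{-4}.\qquad\blacksquare
$$

### D.4 Upper bound

Let $n$ be large, $e=E_n$ and $w=w(e)$. We may assume $e>0$. For $k>n$, Eqs. (15) and (17) give $|y_k|\le Cw$ and $|v_k|\le C\sqrt e$. All sums below are over $n<k\le2n$.

By Eq. (14) and the Cauchy–Schwarz inequality, $\sum|g_k|\le C\sqrt{ne}$. Hence
$$
\sum U_k\le\sum g_ky_k\le Cw\sqrt{ne},\qquad \sum|v_{k+1}-v_k|\le C\sqrt{ne}.
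$$
Summation by parts then gives
$$
\sum v_{k+1}^2=\sum v_{k+1}(y_{k+1}-y_k+\beta g_k)\le Cw\sqrt{ne}+Ce\sqrt n.
$$
Since $nE_{2n}\le\sum E_k$, we obtain $E_{2n}\le C(w\sqrt e+e)/\sqrt n$. Multiply by $E_{2n}^{3/2}\le e^{3/2}$ and apply Lemma 7:
$$
E_{2n}^{5/2}\le Cn^{-9/2}+Cn^{-1/2}E_n^{5/2}.
$$
So $X_n=n^{9/2}E_n^{5/2}$ satisfies $X_{2n}\le C+Cn^{-1/2}X_n$, and is bounded along powers of two. By monotonicity, $E_n\le Cn^{-9/5}$. Eq. (15) gives $f(\theta_n)\le Cn^{-9/5}$.

### D.5 Lower bound

Take $f=\phi_G$ with $G=\varepsilon N^{-7/5}$, and $\theta_0=1$. Here $\varepsilon\le1$ is a small constant and $N$ is large.

Since $|g_n|\le G$, Eq. (2) gives $\theta_m\ge1/2$ at a time $m=\lfloor c/\sqrt G\rfloor$, which lies between $n_0$ and $N$. Thus $W_m\ge c$.

Lemma 5 gives $y_n^2\le Cf_n/G$. By Eqs. (4) and (11), $\theta_n^2\le CW_n/(Gn^2)$. With $\hat W_n=W_n/n^{2/3}$, Lemma 3 becomes
$$
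\hat W_{n+1}\ge\Big(1-\frac C{n^2}-\frac C{Gn^3}\Big)\hat W_n-CG^2n^{4/3}.
$$
The product of these factors over $n\ge m$ is bounded below by a positive constant. Therefore
$$
\hat W_{N+1}\ge cG^{1/3}-CG^2N^{7/3}=(c\varepsilon^{1/3}-C\varepsilon^2)N^{-7/15}.
$$
We fix $\varepsilon$ small enough that $W_{N+1}\ge cN^{1/5}$.

It remains to turn this into a function value. Let $A=\sup_{n\ge N}|\theta_n|$, which is at most $C$. For $1\le j\le N$, Eq. (2) gives
$$
(N+j)\theta_{N+j}-N\theta_N=\sum_{i=1}^jz_{N+i}=jz_{N+1}+O(NGj^2).
$$
Taking $j=1+\lfloor\sqrt{A/G}\rfloor$ yields $|z_{N+1}|\le CN(\sqrt{AG}+G)$. Also $f_{N+1}\le G|y_{N+1}|\le CGA$. Since $NG\le1$,
$$
cN^{1/5}\le W_{N+1}\le C(1+N^2GA).
$$
Hence $GA\ge cN^{-9/5}$. Finally,
$$
\sup_{n\ge N}f(\theta_n)\ge GA-G^2/2\ge cN^{-9/5}.\qquad\blacksquare
$$
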